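\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How much can the reject option improve regression?\\ Convex classes and application to isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor with reject option can abstain where the output is noisy, and also where its own estimate is unreliable. We determine how much this second use can improve the rate of estimation over a bounded convex class of regression functions, for an arbitrary distribution of the features. Let $n^{-a}$ be the best rate attainable after discarding an arbitrarily small region chosen in advance. We prove that choosing the region from the data cannot raise the exponent above $\max\{a,2a/(1+2a)\}$, and that this bound is sharp. There is thus no gain in the Donsker regime $a>1/2$, while below it the risk can be almost squared. For translation or rotation invariant problems, the same limit holds at every fixed rejection rate, with $n^{-a}$ the ordinary minimax rate. Isotonic regression in dimension $d\ge3$ attains the limit. Its minimax risk at rejection rate $\varepsilon$ is of order $\min\{n^{-1/d},\varepsilon^{-(d-2)/(d+2)}n^{-2/(d+2)}\}$, and an explicit semi-supervised procedure achieves it.
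\end{abstract}

\section{Introduction}

A prediction may be wrong because the output is noisy, or because the regression function has been poorly learned near the input. Denis, Hebiri and Zaoui~\cite{DHZ} showed how a rejection rate $\varepsilon$ should be spent against the first kind of error: the optimal rule thresholds the conditional variance. Their bounds control the second kind by the ordinary $L_2$ risk, and they remark that the $L_2$ rate is the best one can hope for. This is not obvious. Estimation errors often concentrate on a small part of the feature space, for instance near a jump, and a procedure able to locate that part could abstain there. Much of the practice of selective prediction rests on this hope. We ask when it is justified, and how large the gain can be.

We answer for bounded convex classes, which include the usual smoothness classes, balls of kernel spaces, convex hulls of dictionaries and shape constraints. Section~\ref{sec:frame} defines the minimax risks. Section~\ref{sec:limits} contains the main results, which exhibit a transition at the rate $n^{-1/2}$. For classes that can be learned faster, data-driven rejection has the same exponent as giving up a region in advance. For larger classes, it can turn $n^{-a}$ into $n^{-2a/(1+2a)}$ and no more. These limits hold even if the rejected points are chosen by an oracle that sees the true errors. In Section~\ref{sec:iso} we show that they are attained for every $a<1/2$, and we find the minimax risk of isotonic regression jointly in $n$ and $\varepsilon$. Proofs are in the supplementary material.

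Work on regression with reject option since~\cite{DHZ} has mostly concerned the estimation of a rejection region defined by the distribution~\cite{Li,Noskov,ZD}. Abstaining on account of estimation error goes back at least to~\cite{EW,WE}, with guarantees based on disagreement between near-optimal predictors. In classification, \cite{BZ} obtains fast rates through abstention, and \cite{Jiang} determines the minimax risk of a cost-based model. For multivariate isotonic regression, the rate without rejection is $n^{-1/d}$~\cite{HWCS,DZ}, and Deng and Zhang~\cite{DZ} found that the $\ell_q$ rates change form at $q=1+2/d$. Such elbows are classical for Besov balls~\cite{DJKP}. They are computed one class at a time, and we know of no earlier result limiting the effect of abstention over all convex classes. Our argument is modelled on the theorems of Stein and Nikishin in harmonic analysis~\cite{Stein,Nik}, where summing random copies of a bad function turns a bound in measure into a weak-type inequality. The difficulty here is that all the copies are observed through one sample, with the same features and the same noise.

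\section{Regression with reject option over a class}
\label{sec:frame}

The feature $X$ has distribution $\mu$ on a standard Borel space $\mathcal X$, and
\[
Y=f^*(X)+\sigma(X)\xi ,
\]
where $\xi$ is standard normal and independent of $X$. The sample $\mathcal D_n$ consists of $n$ independent copies of $(X,Y)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:convex}
The function $f^*$ belongs to a convex class $\F$ of measurable functions from $\mathcal X$ to $[0,1]$, and $\sigma\ge\sigma_0>0$.
\end{assumption}

We write $\E_f$ and $\P_f$ when $f^*=f$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Minimax risks}

A \emph{predictor with reject option} is a pair $\hat\Gamma=(\hat f,\hat w)$ of jointly measurable functions of the input, the sample and an independent random seed. At $x$ it predicts $\hat f(x)$ with probability $\hat w(x)\in[0,1]$ and abstains otherwise. We may take $\hat f\in[0,1]$. Its rejection rate and its estimation error on the accepted points are
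\[
r_f(\hat\Gamma)=1-\E_f[\hat w(X)],\qquad \mathcal S_f(\hat\Gamma)=\E_f\big[\hat w(X)(\hat f(X)-f(X))^2\big],
\]
where the expectations include the sample. Procedures may use $\mu$ and $\sigma$, so lower bounds hold for any amount of unlabeled data. For $\varepsilon\in[0,1)$ we set
\[
S_n(\varepsilon)=\inf\Big\{\sup_{f\in\F}\mathcal S_f(\hat\Gamma)\;:\;\sup_{f\in\F}r_f(\hat\Gamma)\le\varepsilon\Big\}.
\]
We denote by $L_n(\varepsilon)$ the same infimum restricted to $\hat w=\one_A$, with $A$ a deterministic set, and by $R_n=L_n(0)$ the ordinary minimax risk. Thus $S_n(\varepsilon)\le L_n(\varepsilon)\le R_n$. A class may be hard only on a small known region, and then discarding that region gives an arbitrarily large gain. The benefit of \emph{learning} where to abstain is therefore the gap between $S_n$ and $L_n$.

We also use an oracle version of $S_n$, in which the largest errors are removed after the fact:
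\[
Q_n(\varepsilon)=\inf\Big\{s^2\;:\; s>0\text{ and some }\hat f\text{ satisfies }\sup_{f\in\F}\P_f\big(|\hat f(X)-f(X)|>s\big)\le\varepsilon\Big\}.
\]
All these quantities are at most $1$ and are nonincreasing in $n\ge0$ and in $\varepsilon$. Since $\P_f(|\hat f(X)-f(X)|>s)\le r_f(\hat\Gamma)+\mathcal S_f(\hat\Gamma)/s^2$, we have for $\eta>0$
\begin{equation}\label{eq:markov}
Q_n(\varepsilon+\eta)\le S_n(\varepsilon)/\eta\qquad\text{and}\qquad Q_n(\eta)\le R_n/\eta .
\end{equation}

\subsection{Link with the excess risk}

Let $\lambda_\varepsilon$ be the $(1-\varepsilon)$-quantile of $\sigma^2(X)$. By the computation in \cite[Proposition~3]{DHZ}, the expected excess risk of $\hat\Gamma$ at rejection cost $\lambda_\varepsilon$ is
\begin{equation}\label{eq:excess}
\mathcal S_{f^*}(\hat\Gamma)+\E\big[\,|\sigma^2(X)-\lambda_\varepsilon|\;|\hat w(X)-\one_{\{\sigma^2(X)\le\lambda_\varepsilon\}}|\,\big].
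\end{equation}
For $t\in(0,1]$, this is at least $t\,\E[(\hat f(X)-f^*(X))^2\one_{\{\sigma^2(X)\le\lambda_\varepsilon-t\}}]$. If $\sigma^2(X)$ has a continuous distribution, as in~\cite{DHZ}, the worst case of~\eqref{eq:excess} is thus at least a constant times $L_n(\varepsilon')$, for every $\varepsilon'>\varepsilon$. In that case the noise uses up the rejection budget. If $\sigma$ is constant, the second term vanishes and the whole budget is available against estimation error. We study the first term, and our limits on it hold for every $\sigma$.

\section{Limits of the reject option}
\label{sec:limits}

\subsection{Arbitrary convex classes}

Define the exponents attainable with arbitrarily small rejection rates:
\begin{align*}
a^*&=\sup\{a\in[0,1]: L_n(\varepsilon)=O(n^{-a})\text{ for every }\varepsilon\in(0,1)\},\\
b^*&=\sup\{b\in[0,1]: S_n(\varepsilon)=O(n^{-b})\text{ for every }\varepsilon\in(0,1)\}.
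\end{align*}

\begin{theorem}\label{thm:main}
For all $\F$, $\mu$ and $\sigma$ satisfying Assumption~\ref{ass:convex},
\[
a^*\le b^*\le\max\Big\{a^*,\frac{2a^*}{1+2a^*}\Big\}.
\]
In particular, $b^*=a^*$ whenever $a^*\ge1/2$.
\end{theorem}

Theorem~\ref{thm:sharp} shows that the upper bound is attained for every $a^*\in(0,1/2)$. For classes learnable faster than $n^{-1/2}$, the next result is more precise. It applies at a single rejection rate and a single sample size.

\begin{theorem}\label{thm:donsker}
Suppose that $R_n\le\varphi_n$, where $0<\varphi_{n'}\le A(n/n')^a\varphi_n$ for all $n'\ge n\ge1$ and some $a>1/2$. Let $0\le\varepsilon<\varepsilon'<1$. Then for all $n\ge1$,
\[
\frac{L_n(\varepsilon')}{\varphi_n}\le C\Big(\frac{S_n(\varepsilon)}{\varphi_n}\Big)^{(2a-1)/(2a+3)},
\]
where $C$ depends only on $A,a,\varepsilon,\varepsilon'$ and $\sigma_0$.
\end{theorem}

Hence, if a data-driven rule has risk $o(\varphi_n)$, so does a rule whose rejection region is chosen in advance and is only slightly larger.

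\subsection{Homogeneous classes}

In many problems no location is harder than another before the data are seen.

\begin{assumption}\label{ass:homog}
The function $\sigma$ is constant. A compact metrizable group $G$ acts measurably and transitively on $\mathcal X$ and preserves $\mu$, and $f\circ\tau\in\F$ for all $f\in\F$ and $\tau\in G$.
\end{assumption}

Examples are translation invariant classes on the torus and rotation invariant classes on the sphere, with uniform features.

\begin{theorem}\label{thm:homog}
Grant Assumption~\ref{ass:homog} and let $\varepsilon\in(0,1)$. Then $(1-\varepsilon)R_n\le L_n(\varepsilon)\le R_n$. Moreover, if $S_n(\varepsilon)=O(n^{-b})$ for some $b>0$, then for $n\ge2$
\[
R_n\le C\begin{cases} n^{-b}&\text{if } b>1/2,\\ n^{-1/2}\log^2n&\text{if } b=1/2,\\ (n^{-1}\log n)^{b/(2-2b)}&\text{if } b<1/2.\end{cases}
\]
\end{theorem}

For $b>1/2$, if some procedure has rate $n^{-b}$ on one percent of the inputs, of its own choosing, then another has the same rate on all inputs.

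These results can be read in terms of metric entropy. In Gaussian regression over a bounded class whose $L_2(\mu)$ entropy at scale $\delta$ is of order $\delta^{-p}$, one has $R_n\asymp n^{-2/(2+p)}$~\cite{YB}. The range $p<2$ is commonly called the Donsker regime. Theorems~\ref{thm:donsker} and~\ref{thm:homog} give the following.

\begin{corollary}
Grant Assumption~\ref{ass:homog}, let the entropy of $\F$ be of order $\delta^{-p}$ with $p>0$, and let $\varepsilon\in(0,1)$. If $p<2$, then $S_n(\varepsilon)\asymp n^{-2/(2+p)}$. If $p\ge2$, then $S_n(\varepsilon)$ is not $O(n^{-b})$ for any $b>4/(6+p)$.
\end{corollary}

At best, rejection acts as if the entropy exponent were $\min\{p,1+p/2\}$. Convexity cannot be dropped. Consider all functions on the circle that vanish outside some arc of length $1/4$ and take arbitrary values in $[1/2,1]$ on it. The arc is easy to locate, so $S_n(3/4)$ is exponentially small, but $R_n$ does not tend to zero.

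\subsection{A comparison inequality}

The three theorems come from one finite sample inequality. It bounds the risk at sample size $n$ by oracle risks at a sequence of other sample sizes.

\begin{proposition}\label{prop:master}
For $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$ and $\sigma_0$, with the following property. Take integers $n\ge1$ and $0=j_0<j_1<\dots<j_k$, weights $p_l>0$ with $\sum_{l=1}^kp_l\le1$, and $\varepsilon_1,\dots,\varepsilon_k\in(0,1)$. Set
\[
n_l=\Big\lfloor \frac{c\,p_l\,4^{j_l}n}{j_l}\Big\rfloor,\qquad \Psi=2^{-j_k}+\sum_{l=1}^k2^{2j_l-j_{l-1}}\,Q_{n_l}(\varepsilon_l).
\]
\begin{enumerate}
\item If $\eta+\sum_l\varepsilon_l<1$, then $L_n(\eta+\sum_l\varepsilon_l)\le C\Psi$.
\item Under Assumption~\ref{ass:homog}, if $\max_l\varepsilon_l\le1-\eta$, then $R_n\le C\Psi$.
\end{enumerate}
\end{proposition}

The idea is as follows, ignoring logarithms. Suppose that under some prior, $n$ observations leave an error of size $t$ at $x$ with probability about $1/m$. The average of $m$ independent draws from this prior lies in $\F$. We show that, for this average, $nm^2$ observations leave an error of size $t/m$ at $x$ with probability close to one. Errors this frequent cannot be rejected, so a rate $n^{-b}$ with rejection forces $(t/m)^2\lesssim(nm^2)^{-b}$. The original rare errors then contribute $t^2/m\lesssim m^{1-2b}n^{-b}$ to the $L_2$ risk. This is summable over dyadic $m$ exactly when $b>1/2$.

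\section{Application to isotonic regression: rates of convergence}
\label{sec:iso}

Let $\mathcal M_d$ be the class of Borel functions from $[0,1]^d$ to $[0,1]$ that are nondecreasing in each coordinate. In this section $\sigma$ is also bounded above. When $\mathcal X=[0,1]^d$, we assume that $\mu$ has a density bounded above and away from zero.

\subsection{Assumptions}

We analyze our predictor under a condition that covers $\mathcal M_d$ and also allows a fractional dimension. For $x\in\mathcal X$ and $h\in\{1/2,1/4,\dots\}$, let $B_h^-(x)$ and $B_h^+(x)$ be known sets depending measurably on $x$. Let $f_h^\pm(x)$ be the $\mu$-average of $f$ on $B_h^\pm(x)$. For empty sets, put $f_h^-(x)=0$ and $f_h^+(x)=1$.

\begin{assumption}\label{ass:bracket}
There are $D>2$ and $c_0,C_0>0$ such that each $B_h^\pm(x)$ is empty or has $\mu$-measure at least $c_0h^D$, and for all $f\in\F$ and all $h$,
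\[
f_h^--C_0h\le f\le f_h^++C_0h,\qquad \int|f_h^+-f_h^-|\dd\mu\le C_0h .
\]
\end{assumption}

For $\mathcal M_d$ with $d\ge3$, this holds with $D=d$. Take $B_h^\pm(x)=x\pm[0,h]^d$ if $x\in[h,1-h]^d$, and empty sets otherwise. Then $f_h^-\le f\le f_h^+$. On $[h,1-h]^d$ we have $f_h^+(x)-f_h^-(x)\le f(x+h\mathbf 1)-f(x-h\mathbf 1)$, whose Lebesgue integral is at most $2dh$. The rest of the cube has volume at most $2dh$.

\subsection{Bracketing predictor with reject option}

Let $n\ge2$ and $\rho=n^{-1/(D+2)}$. Let $\mathcal H$ be the set of powers of two in $(n^{-1/D}/2,\rho]$, and put $t_h=(nh^D)^{-1/2}$. Denote by $\hat f_h^\pm(x)$ the mean of the labels whose features lie in $B_h^\pm(x)$, with the default values $0$ and $1$ as above if there are none. Define the score
\[
U(x)=\min_{h\in\mathcal H}\big\{|\hat f_h^+(x)-\hat f_h^-(x)|+t_h\big\},
\]
and let $\hat h=\hat h(x)$ be the largest minimizer. The prediction $\hat f(x)$ is $\hat f^-_{\hat h}(x)$, clipped to $[0,1]$. Comparing averages on both sides of a point is the principle behind confidence bands for monotone functions~\cite{Dumbgen,YangBarber,DMS}.

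As in~\cite{DHZ}, the threshold is calibrated on an independent unlabeled sample $X_{n+1},\dots,X_{n+N}$. We use the rank rule of conformal prediction~\cite{Vovk}:
\[
\hat w(x)=\one\Big\{\sum_{i=1}^N\one_{\{U(X_{n+i})\ge U(x)\}}\ge\lfloor\varepsilon(N+1)\rfloor\Big\}.
\]
The predictor $\hat\Gamma_\varepsilon=(\hat f,\hat w)$ uses neither $\mu$ nor $\sigma$, and only the last step depends on $\varepsilon$.

\subsection{Rates of convergence}

Write
\[
\psi_{n,D}(\varepsilon)=\min\big\{n^{-1/D},\ \varepsilon^{-(D-2)/(D+2)}\,n^{-2/(D+2)}\big\}.
\]

\begin{proposition}\label{prop:upper}
Grant Assumption~\ref{ass:bracket}. Let $n\ge2$, $\varepsilon\in(0,1)$ and $N\ge1/\varepsilon$. For all $f\in\F$,
\[
r_f(\hat\Gamma_\varepsilon)\le\varepsilon,\qquad \mathcal S_f(\hat\Gamma_\varepsilon)\le C\psi_{n,D}(\varepsilon),\qquad \E_f\big[(\hat f(X)-f(X))^2\big]\le Cn^{-1/D},
\]
where $C$ depends only on $D,c_0,C_0$ and $\sup\sigma$.
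\end{proposition}

\begin{theorem}\label{thm:iso}
Let $\F=\mathcal M_d$ with $d\ge3$, and fix $\bar\varepsilon\in(0,1)$. Uniformly in $n\ge2$ and $\varepsilon\in(0,\bar\varepsilon]$,
\[
S_n(\varepsilon)\asymp\psi_{n,d}(\varepsilon)\qquad\text{and}\qquad L_n(\varepsilon)\asymp n^{-1/d}.
\]
The lower bound $cn^{-1/d}$ holds for every predictor with rejection rate at most $\bar\varepsilon$ whose $\hat w$ does not depend on the labels.
\end{theorem}

Here $a^*=1/d$ and $b^*=2/(d+2)=2a^*/(1+2a^*)$, so no convex class with the same $a^*$ gains more. Rejection starts to help at $\varepsilon\asymp n^{-1/d}$. At a fixed $\varepsilon$, monotone functions are learned at the rate of Lipschitz functions. By the last statement of the theorem, this cannot be achieved by thresholding the true conditional variance.

\begin{theorem}\label{thm:sharp}
For every $a\in(0,1/2)$ there is a class on the two-dimensional torus satisfying Assumptions~\ref{ass:convex} and~\ref{ass:homog}, with $R_n\asymp n^{-a}$ and $S_n(\varepsilon)=O(n^{-2a/(1+2a)})$ for every $\varepsilon\in(0,1)$. For this class, $a^*=a$ and $b^*=2a/(1+2a)$.
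\end{theorem}

The exponents in Theorems~\ref{thm:main} and~\ref{thm:homog} are therefore optimal. Finally, a gain requires more than small errors at most inputs: the large errors must also be detectable. Let $\mathcal V_d\supset\mathcal M_d$ be the convex class of Borel functions from $[0,1]^d$ to $[0,1]$ with total variation $\sum_i|\partial_if|((0,1)^d)\le d$.

\begin{proposition}\label{prop:bv}
Let $\F=\mathcal V_d$ with $d\ge3$, and fix $\varepsilon\in(0,1)$. Then $Q_n(\varepsilon)\le Cn^{-2/(d+2)}$, whereas $S_n(\varepsilon)\ge cn^{-1/d}$.
\end{proposition}

\section{Conclusion}

Over convex classes, learning where to abstain improves the exponent of estimation only below $1/2$, and at most from $a$ to $2a/(1+2a)$. Isotonic regression attains this limit. Three questions remain. The estimators behind Section~\ref{sec:limits} come from a minimax theorem and may depend on $\mu$ and $\sigma$, so an efficient construction would be of interest. We do not know whether the logarithms in Theorem~\ref{thm:homog} are needed. We also have no criterion that tells which non-Donsker classes gain.

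\section*{Broader impact}

Uncertainty scores are used to decide which cases to refer to a human. Our results indicate when a score aimed at estimation error can change the worst-case rate. They do not exclude useful gains in constants or on particular distributions. The guarantees are averages over inputs, and rejections may concentrate on a subpopulation.

\appendix
\section*{Supplementary material}

Section~\ref{app:master} proves the comparison inequality, and Section~\ref{app:thms} deduces Theorems~\ref{thm:main}--\ref{thm:homog} from it. Sections~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds of Section~\ref{sec:iso}. Section~\ref{app:tools} recalls the minimax theorem in the form that we use.

\section{Proof of the comparison inequality: Proposition~\ref{prop:master}}
\label{app:master}

A \emph{prior} $\pi$ is a random element $g=g_\omega$ of $\F$, where $\omega$ takes values in a standard Borel space and $(\omega,x)\mapsto g_\omega(x)$ is measurable. For $m\ge1$, an \emph{$m$-noisy observation} of $g$ is a pair $(X,g(X)+m\sigma(X)\xi)$, with $(X,\xi)$ independent of $g$. Observations are called independent if they use independent pairs $(X,\xi)$. Posteriors are defined by Bayes' formula. A \emph{posterior draw} $g'$ is sampled from the posterior with fresh randomness, so $g$ and $g'$ are i.i.d.\ given the observations. We write
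\[
v_{\pi,n}(x)=\E\big[\Var(g(x)\mid\mathcal D_n)\big]
\]
for the Bayes risk at $x$ from $n$ ordinary observations. It is nonincreasing in $n$. It is concave in $\pi$, being an infimum of linear functions of $\pi$.

\subsection{Averaging makes rare errors typical}

The first lemma is the main step. It uses an exchangeable pair, in the sense of~\cite{CStein}.

\begin{lemma}\label{lem:amp}
Fix a prior, a point $x$, a number $s>0$ and integers $m,K\ge1$, $M\ge0$. Let $g'$ be a posterior draw given $KM$ independent $m$-noisy observations of $g$, and suppose that
\[
q=\P\big(g'(x)-g(x)>2ms\big)>0 .
\]
Let $f=m^{-1}\sum_{i=1}^mg_i$, where the $g_i$ are independent draws from the prior. Then every randomized estimator $T$ based on $M$ ordinary observations of $f$ satisfies
\[
\P\big(|T-f(x)|\le s\big)\le\frac1{\sqrt{mq}}+\sqrt{\frac{2\log(1/q)}K}.
\]
\end{lemma}

\begin{proof}
\noindent$\bullet$ \textbf{Step 1. A coupling.} Call a family of $M$ independent pairs $(X,\xi)$ a block. Take independent blocks $B_0$ and $B_{i,k}$, for $1\le i\le m$ and $1\le k<K$, independent of the $g_i$. Generate the observations of $f$ from $B_0$. Let $\mathcal O_i$ be the $KM$ $m$-noisy observations of $g_i$ generated from $B_0,B_{i,1},\dots,B_{i,K-1}$, and let $g_i'$ be a posterior draw given $\mathcal O_i$. For $(X,\xi)$ in $B_0$,
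\[
f(X)+\sigma(X)\xi=\frac1m\Big(\big[g_i(X)+m\sigma(X)\xi\big]+\sum_{l\ne i}g_l(X)\Big).
\]
So for each $i$, the estimator $T$ is a function of $\mathcal O_i$, of $(g_l)_{l\ne i}$ and of its seed. The last two are independent of $(g_i,g_i',\mathcal O_i)$. Given all three, $g_i$ and $g_i'$ are therefore i.i.d.

\smallskip
\noindent$\bullet$ \textbf{Step 2. Exchanging $g_i$ and $g_i'$.} Put
\[
W=f(x)-T,\qquad W_i=W+\frac{g_i'(x)-g_i(x)}m,\qquad J_i^\pm=\{\pm(g_i'(x)-g_i(x))>2ms\}.
\]
Exchanging $g_i$ and $g_i'$ swaps $W$ with $W_i$ and $J_i^+$ with $J_i^-$. On $J_i^-$ we have $W>W_i+2s$. Hence
\begin{equation}\label{eq:swap}
\P(J_i^+,\,W\ge-s)=\P(J_i^-,\,W_i\ge-s)\le\P(J_i^-,\,W>s).
\end{equation}
Let $u_i^\pm$ be the probability of $J_i^\pm$ given all the $g_l$, all the blocks and the seed. It has the form
\[
u_i^\pm=u^\pm(g_i,B_0,B_{i,1},\dots,B_{i,K-1}),
\]
where $u^\pm$ takes values in $[0,1]$, has mean $q$, and is symmetric in its $K$ blocks. Let $Z^\pm=(mq)^{-1}\sum_iu_i^\pm$, so that $\E Z^\pm=1$. Summing~\eqref{eq:swap} over $i$ gives $\E[Z^+\one_{\{W\ge-s\}}]\le\E[Z^-\one_{\{W>s\}}]$. Consequently
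\begin{equation}\label{eq:ball}
\begin{split}
\P(|W|\le s)=\P(W\ge-s)-\P(W>s)&\le\E(1-Z^+)_++\E(Z^--1)_+\\
&=\tfrac12\E|Z^+-1|+\tfrac12\E|Z^--1| .
\end{split}
\end{equation}

\smallskip
\noindent$\bullet$ \textbf{Step 3. The shared block has little influence.} Fix a sign and omit it. Given $B_0$, the $u_i$ are i.i.d.\ with some mean $\bar u(B_0)$. Since $\E u_i^2\le q$,
\[
\E\big|Z-\bar u(B_0)/q\big|\le(mq)^{-1/2}.
\]
Let $P$ be the product law of the arguments of $u$, and let $\nu$ have density $u/q$ with respect to $P$. As $u\le1$, we have ${\rm KL}(\nu\|P)\le\log(1/q)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By symmetry, each of the $K$ block marginals of $\nu$ has density $\bar u/q$, so each has relative entropy at most $\log(1/q)/K$. Pinsker's inequality gives
\[
\E\big|\bar u(B_0)/q-1\big|\le\sqrt{2\log(1/q)/K}.
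\]
Inserting the last two displays into~\eqref{eq:ball} proves the lemma.
\end{proof}

\subsection{From noisy observations to ordinary ones}

An $m$-noisy observation is worth at most $O(m^{-2})$ ordinary ones. We prove this by comparison with an erasure channel, a standard device in information theory~\cite{PW,MP}.

\begin{lemma}\label{lem:erase}
There is $\kappa$, depending only on $\sigma_0$, such that the following holds. Let $\mathcal O$ be a finite family of independent observations of $g\sim\pi$, the $i$th being $m_i$-noisy. If $\sum_i\kappa/m_i^2\le n/2$, then $v_{\pi,n}(x)\le2\,\E[\Var(g(x)\mid\mathcal O)]$ for all $x$.
\end{lemma}

\begin{proof}
Let $\kappa_0=\sqrt2\exp(1/(8\sigma_0^2))$, $\kappa=17\kappa_0$ and $\theta_i=\min\{1,\kappa/m_i^2\}$. We replace the observations one at a time. The $i$th becomes an ordinary observation whose label is shown with probability $\theta_i$, independently of everything else. We claim that no replacement increases the Bayes risk for $g(x)$.

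Condition on $X_i$ and on all the other current observations. The expectations in this paragraph are conditional. An ordinary label is equivalent to $Z=g(X_i)/\sigma(X_i)+\xi$. An $m_i$-noisy label is equivalent to $\tilde Z=Z+(m_i^2-1)^{1/2}\xi'$, with $\xi'$ an independent standard normal variable. Put $\phi(Z)=\E[g(x)\mid Z]-\E[g(x)]$. The noisy label reduces the risk by $\E[(\E[\phi(Z)\mid\tilde Z])^2]$, and its replacement reduces it by $\theta_i\E[\phi(Z)^2]$. If $\theta_i=1$, the claim follows from Jensen's inequality. Otherwise $m_i^2\ge17$. Let $k(Z,\cdot)$ be the density of $\tilde Z$ given $Z$, and let $\bar k=\E[k(Z,\cdot)]$. Since $\phi(Z)$ is centered,
\[
\E[\phi(Z)\mid\tilde Z=z]=\E\big[\phi(Z)\big(k(Z,z)/\bar k(z)-1\big)\big].
\]
Let $Z'$ be an independent copy of $Z$. The Cauchy--Schwarz inequality and the bound $1/\bar k(z)\le\E[1/k(Z',z)]$ give
\[
\E\big[(\E[\phi(Z)\mid\tilde Z])^2\big]\le\E[\phi(Z)^2]\Big(\E\int\frac{k(Z,z)^2}{k(Z',z)}\dd z-1\Big)=\E[\phi(Z)^2]\Big(\E\exp\frac{(Z-Z')^2}{m_i^2-1}-1\Big).
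\]
Now $Z-Z'$ is the sum of a $\mathcal N(0,2)$ variable and a variable bounded by $1/\sigma_0$, so $\E\exp((Z-Z')^2/16)\le\kappa_0$. By convexity of the exponential, the last bracket is at most $16\kappa_0/(m_i^2-1)\le\kappa/m_i^2$. This proves the claim.

After all replacements, the features without labels carry no information on $g$. The number $n'$ of labels shown has mean at most $n/2$, so $\P(n'\le n)\ge1/2$. The final risk is $\E[v_{\pi,n'}(x)]\ge v_{\pi,n}(x)/2$.
\end{proof}

\subsection{End of the proof}

Set $\delta=\eta/2$, $c=\delta^2/(18\kappa)$, $m_l=2^{j_l}$ and $K_l=\lceil8j_l/\delta^2\rceil\le9j_l/\delta^2$. Choose $s_l>0$ with $s_l^2>Q_{n_l}(\varepsilon_l)$, close enough that
\[
\frac1{m_k}+\sum_{l=1}^k\frac{m_l^2s_l^2}{m_{l-1}}\le2\Psi .
\]
Fix a prior $\pi$ and let $g\sim\pi$. For each $l$, let $\mathcal O^l$ consist of $K_ln_l$ observations of $g$ that are $m_l$-noisy, all observations being independent. Let $g^l$ be a posterior draw given $\mathcal O^l$, and define
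\[
q_l(x)=\P\big(g^l(x)-g(x)>2m_ls_l\big),\qquad H_l=\big\{x:q_l(x)\ge4/(\delta^2m_l)\big\}.
\]

\noindent$\bullet$ \textbf{Step 1. The sets $H_l$ are small.} By the choice of $s_l$, some $\hat f$ based on $n_l$ observations satisfies $\P_f(|\hat f(X)-f(X)|>s_l)\le\varepsilon_l$ for all $f\in\F$. Apply it to the average $f$ of $m_l$ independent draws from $\pi$, which lies in $\F$ by convexity. For $x\in H_l$ we have $\log(1/q_l(x))\le\log m_l\le j_l$. Both terms in the bound of Lemma~\ref{lem:amp} are then at most $\delta/2$, so $\P(|\hat f(x)-f(x)|>s_l)\ge1-\delta$. Integrating in $x$ gives
\begin{equation}\label{eq:H}
\mu(H_l)\le\varepsilon_l/(1-\delta).
\end{equation}

\noindent$\bullet$ \textbf{Step 2. The Bayes risk is small elsewhere.} Let $x\notin\bigcup_lH_l$. Let $g'$ be a posterior draw given $\mathcal O=(\mathcal O^1,\dots,\mathcal O^k)$, and put $\Delta=|g(x)-g'(x)|\le1$ and $t_l=4m_ls_l$. The pairs $(g,g^l)$ and $(g',g^l)$ have the same law, and $\P(|g^l(x)-g(x)|>2m_ls_l)=2q_l(x)$. Hence
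\[
\P(\Delta>t_l)\le4q_l(x)\le16/(\delta^2m_l).
\]
Considering the first $l$ with $\Delta\le t_l$, if there is one, we see that
\[
\Delta^2\le t_1^2+\sum_{l=2}^kt_l^2\,\one_{\{\Delta>t_{l-1}\}}+\one_{\{\Delta>t_k\}} .
\]
Our choice of $c$ gives $\sum_lK_ln_l\kappa/m_l^2\le n/2$. By Lemma~\ref{lem:erase},
\begin{equation}\label{eq:v}
v_{\pi,n}(x)\le2\,\E[\Var(g(x)\mid\mathcal O)]=\E[\Delta^2]\le512\,\Psi/\delta^2\qquad\text{for }x\notin\textstyle\bigcup_lH_l .
\end{equation}

\noindent$\bullet$ \textbf{Step 3. Proof of point 1.} Let $\varepsilon=\sum_l\varepsilon_l$, and let $\mathcal W$ be the set of $w\in L_2(\mu)$ with $0\le w\le1$ and $\int(1-w)\dd\mu\le\varepsilon/(1-\delta)$. It is convex and weakly compact. By~\eqref{eq:H} and~\eqref{eq:v}, $\min_{w\in\mathcal W}\int w\,v_{\pi,n}\dd\mu\le C\Psi$ for every finitely supported $\pi$. The integral is linear and weakly continuous in $w$, and concave in $\pi$. Lemma~\ref{lem:fan} gives a single $w\in\mathcal W$ for which the bound holds for all such $\pi$. Let $A=\{w\ge\delta\}$. Then $\int_Av_{\pi,n}\dd\mu\le C\Psi/\delta$, and
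\[
\mu(A^c)\le\frac{\varepsilon}{(1-\delta)^2}\le\frac\varepsilon{1-\eta}\le\varepsilon+\eta,
\]
because $\varepsilon+\eta<1$. Lemma~\ref{lem:bayes} now gives point 1.

\smallskip
\noindent$\bullet$ \textbf{Step 4. Proof of point 2.} Let $\pi$ be finitely supported. Let $\bar\pi$ be the prior $g\circ\tau$, where $g\sim\pi$ and $\tau$ is independent and Haar distributed on $G$. Apply Steps 1 and 2 to $\bar\pi$. This prior and the observation scheme are invariant under $G$, so by transitivity each $q_l$ is constant. Thus $H_l$ is empty or equal to $\mathcal X$. By~\eqref{eq:H}, $\mu(H_l)\le(1-\eta)/(1-\delta)<1$, so $H_l$ is empty and $v_{\bar\pi,n}\le C\Psi$ everywhere. Revealing $\tau$ can only decrease the Bayes risk, which gives $\int v_{\pi,n}\dd\mu\le\int v_{\bar\pi,n}\dd\mu\le C\Psi$. We conclude by Lemma~\ref{lem:bayes} with $A=\mathcal X$. \qed

\section{Proofs of the limits: Theorems~\ref{thm:main}, \ref{thm:donsker} and~\ref{thm:homog}}
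\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $S_n\le L_n$, we have $a^*\le b^*$. Let $\alpha(b)=b/(2-2b)$ for $b\le1/2$ and $\alpha(b)=b$ for $b\ge1/2$. This is an increasing homeomorphism of $[0,1]$, with inverse $a\mapsto\max\{a,2a/(1+2a)\}$. It suffices to show that $a^*\ge\alpha:=\alpha(b)$ whenever $0<b<b^*$.

Fix $\varepsilon\in(0,1)$ and an integer $k\ge1$. For $n\ge2$, apply point 1 of Proposition~\ref{prop:master} with
\[
\eta=\varepsilon/2,\qquad\varepsilon_l=\varepsilon/(2k),\qquad p_l=1/k,\qquad j_l=l\,\lceil\alpha\log_2(n)/k\rceil .
\]
Then $n^\alpha\le2^{j_k}\le2^kn^\alpha$ and $2^{j_l-j_{l-1}}\le2n^{1/k}$. By~\eqref{eq:markov},
\[
Q_{n_l}(\varepsilon_l)\le C(n_l+1)^{-b}\le C4^{-bj_l}n^{-b}\log n,
\]
where $C$ may depend on $k$ and $\varepsilon$. Therefore
\[
L_n(\varepsilon)\le Cn^{-\alpha}+Cn^{1/k-b}\max\{1,n^{\alpha(1-2b)}\}\log n\le Cn^{1/k-\alpha}\log n .
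\]
As $k$ and $\varepsilon$ are arbitrary, $a^*\ge\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:donsker}]
Apply point 1 of Proposition~\ref{prop:master} with $\eta=(\varepsilon'-\varepsilon)/3$ and
\[
j_l=J+l-1,\qquad p_l=1/(2l^2),\qquad\varepsilon_1=\varepsilon+\eta,\qquad\varepsilon_l=\eta/l^2\quad(l\ge2).
\]
Then $\eta+\sum_l\varepsilon_l\le\varepsilon'$. Since $l\le j_l$, there are constants $c'$ and $J_0$ such that $n_l\ge c'4^{j_l}j_l^{-3}n\ge n$ for all $l$ when $J\ge J_0$. By~\eqref{eq:markov}, $Q_{n_1}(\varepsilon_1)\le S_n(\varepsilon)/\eta$, and for $l\ge2$,
\[
Q_{n_l}(\varepsilon_l)\le l^2\varphi_{n_l}/\eta\le Cj_l^{2+3a}4^{-aj_l}\varphi_n .
\]
Put $y=S_n(\varepsilon)/\varphi_n\le1$ and let $k\to\infty$. For every $J\ge J_0$,
\[
\frac{L_n(\varepsilon')}{\varphi_n}\le C4^Jy+C\sum_{j>J}j^{2+3a}2^{-(2a-1)j}\le C\big(4^Jy+2^{-(a-1/2)J}\big).
\]
Choose $J\ge J_0$ with $2^J\asymp y^{-2/(2a+3)}$, or let $J\to\infty$ if $y=0$.
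\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
Let $\mu(A)\ge1-\varepsilon$, and suppose that $\E_f\int_A(\hat f-f)^2\dd\mu\le B$ for all $f\in\F$. The pairs $(\tau X_i,Y_i)$ form a sample with regression function $f\circ\tau^{-1}$. Let $\hat f_\tau$ be the estimator computed from them. For Haar distributed $\tau$, the law of $\tau x$ does not depend on $x$. Averaging over $x\sim\mu$ shows that this law is $\mu$. Hence
\[
\tilde f(x)=\mu(A)^{-1}\int_G\one_A(\tau x)\,\hat f_\tau(\tau x)\dd\tau
\]
is a weighted mean. By Jensen's inequality and the invariance of $\mu$, its $L_2$ risk is at most $B/\mu(A)$. This proves $(1-\varepsilon)R_n\le L_n(\varepsilon)$.

Now let $S_n(\varepsilon)=O(n^{-b})$. Apply point 2 of Proposition~\ref{prop:master} with $\eta=(1-\varepsilon)/2$, $\varepsilon_l=\varepsilon+\eta$ and $j_l=l$. By~\eqref{eq:markov}, $Q_{n_l}(\varepsilon_l)\le C(n_l+1)^{-b}$, so
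\[
R_n\le C2^{-k}+Cn^{-b}\sum_{l=1}^k2^{(1-2b)l}(l/p_l)^b .
\]
If $b>1/2$, take $p_l=1/(2l^2)$ and let $k\to\infty$. If $b=1/2$, take $p_l=1/k$ and $k=\lceil\log_2n\rceil$. If $b<1/2$, take $p_l=1/(2(k-l+1)^2)$. The sum is then at most $Ck^b2^{(1-2b)k}$, and we choose $2^k\asymp(n/\log n)^{b/(2-2b)}$.
\end{proof}

These bounds on $L_n$ and $R_n$ use $S_n$ only through~\eqref{eq:markov}. They remain valid with the oracle risk $Q_n$ in place of $S_n$.

\section{Proof of the upper bound: Proposition~\ref{prop:upper}}
\label{app:upper}

Put $k_\varepsilon=\lfloor\varepsilon(N+1)\rfloor\ge\varepsilon N/2$ and $\nu=1+2/D\in(1,2)$, so that $\rho^\nu=n^{-1/D}$. The numbers $t_h$, $h\in\mathcal H$, form a geometric progression of ratio $2^{D/2}$. The smallest lies in $[\rho,2^{D/2}\rho)$ and the largest in $[1,2^{D/2})$. In particular $h\le t_h$. We write $\|\cdot\|_p$ for moments with respect to $\mathcal D_n$.

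\smallskip
\noindent$\bullet$ \textbf{Step 1. Rejection rate.} Given $\mathcal D_n$, the scores of $X,X_{n+1},\dots,X_{n+N}$ are exchangeable. Call a score high if fewer than $k_\varepsilon$ of the others are at least as large. Looking at the smallest high score shows that there are at most $k_\varepsilon$ of them. The input $X$ is rejected exactly when its score is high. This has probability at most $k_\varepsilon/(N+1)\le\varepsilon$.

\smallskip
\noindent$\bullet$ \textbf{Step 2. The score controls the error.} Let $z_h=|\hat f_h^+-f_h^+|+|\hat f_h^--f_h^-|$. An empty set contributes zero to $z_h$. Suppose that a nonempty $B=B_h^\pm(x)$ contains $M$ sample points. Given $M$, their labels are i.i.d.\ with mean $f_h^\pm(x)$ and bounded eighth moment. The error then has conditional eighth moment at most $C(1+M)^{-4}$, also for $M=0$. As $M$ is binomial, $\E(1+M)^{-4}\le24(n\mu(B))^{-4}$. Hence
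\begin{equation}\label{eq:z}
\|z_h(x)\|_8\le Ct_h .
\end{equation}
Assumption~\ref{ass:bracket} gives $|f-f_h^-|\le|f_h^+-f_h^-|+C_0h$, so $|\hat f-f|\le\min\{1,CU+2z_{\hat h}\}$. Moreover $t_{\hat h}\le U$, and $\min\{1,U\}\le2^{D/2}\max\{t_h:h\in\mathcal H,\,t_h\le U\}$. Thus, at every $x$,
\begin{equation}\label{eq:err}
(\hat f-f)^2\le C\sum_{h\in\mathcal H}(t_h^2+z_h^2)\,\one_{\{U\ge t_h\}} .
\end{equation}

\noindent$\bullet$ \textbf{Step 3. Distribution of the score.} Let $u=\min_{h\in\mathcal H}\{|f_h^+-f_h^-|+t_h\}$. Using the minimizing $h$ in the definition of $U$, we get from~\eqref{eq:z} that $\|U(x)\|_8\le Cu(x)$. We claim that
\[
\mu(u>t)\le C(\rho/t)^\nu\qquad\text{for all }t>0 .
\]
This is trivial if $t\le2^{1+D/2}\rho$, and the left side vanishes if $t\ge1+2^{D/2}$. In the remaining range, some $h\in\mathcal H$ satisfies $ct\le t_h\le t/2$. Then
\[
\mu(u>t)\le\mu\big(|f_h^+-f_h^-|>t/2\big)\le2C_0h/t\le C(nt^2)^{-1/D}/t=C(\rho/t)^\nu .
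\]
By Markov's inequality for $U^8$, and since $\nu<2$,
\begin{equation}\label{eq:tail}
\int\P(U(x)\ge t)^{1/4}\dd\mu(x)\le C\int\min\{1,u^2/t^2\}\dd\mu=\frac{C}{t^2}\int_0^t2y\,\mu(u>y)\dd y\le C(\rho/t)^\nu .
\end{equation}

\noindent$\bullet$ \textbf{Step 4. Risk bounds.} H\"older's inequality and~\eqref{eq:z}--\eqref{eq:tail} give
\[
\E_f\big[(\hat f(X)-f(X))^2\big]\le C\sum_{h\in\mathcal H}t_h^2(\rho/t_h)^\nu\le C\rho^\nu=Cn^{-1/D}.
\]
This also bounds $\mathcal S_f(\hat\Gamma_\varepsilon)$. Next let $F(t)=\mu(U\ge t)$, a function of $\mathcal D_n$. By Minkowski's inequality and~\eqref{eq:tail}, $\|F(t)\|_2\le C(\rho/t)^\nu$. If $U(x)\ge t$ and $x$ is accepted, then at least $k_\varepsilon$ unlabeled points have score at least $t$. Given $\mathcal D_n$, this has probability at most $\min\{1,2F(t)/\varepsilon\}$. Multiply~\eqref{eq:err} by $\hat w$, and apply H\"older's inequality with exponents $4,4,2$. We obtain
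\[
\mathcal S_f(\hat\Gamma_\varepsilon)\le C\sum_{h\in\mathcal H}t_h^2\Big(\frac\rho{t_h}\Big)^\nu\min\Big\{1,\frac1\varepsilon\Big(\frac\rho{t_h}\Big)^\nu\Big\}
=C\varepsilon t_*^2\sum_{h\in\mathcal H}\min\Big\{\Big(\frac{t_h}{t_*}\Big)^{2-\nu},\Big(\frac{t_h}{t_*}\Big)^{2-2\nu}\Big\},
\]
where $t_*=\rho\varepsilon^{-1/\nu}$. The last sum is bounded because $1<\nu<2$. Finally, $\varepsilon t_*^2=\varepsilon^{-(D-2)/(D+2)}n^{-2/(D+2)}$. \qed

\section{Proofs of the lower bounds}
\label{app:lower}

We use Assouad's method in the following form. By Pinsker's inequality, the laws of $\mathcal D_n$ under $f_0$ and $f_1$ are within total variation distance $\sqrt n\,\|f_0-f_1\|_{L_2(\mu)}/(2\sigma_0)$. Suppose that this is at most $\delta$. Integrating against the minimum of the two laws gives, for every $x$,
\begin{equation}\label{eq:two}
\sum_{i=0,1}\E_{f_i}\big[\hat w(x)(\hat f(x)-f_i(x))^2\big]\ge\frac{(f_0(x)-f_1(x))^2}2\Big(\max_{i=0,1}\E_{f_i}[\hat w(x)]-\delta\Big).
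\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The upper bounds follow from Proposition~\ref{prop:upper}. Let $\delta=(1-\bar\varepsilon)/2$. Divide the cube into $k^d$ equal cells indexed by $z\in\{0,\dots,k-1\}^d$. Call $|z|=\sum_iz_i$ the level of the cell. Let $\Lambda\subset\{0,\dots,dk-1\}$ have $m$ elements, and let $E$ be the union of the cells with level in $\Lambda$. For binary $\omega=(\omega_z)$, define on the cell $z$
\[
f_\omega=\frac1m\Big(\big|\{\ell\in\Lambda:\ell<|z|\}\big|+\omega_z\one_{\{|z|\in\Lambda\}}\Big).
\]
If $z\le z'$ and $z\ne z'$, then $|z|<|z'|$. It follows that $f_\omega\in\mathcal M_d$. There is a constant $A\ge1$ such that, when $m^2k^d\ge An$, inequality~\eqref{eq:two} applies to any two $\omega$ differing in one coordinate. Let $\bar w(x)$ be the mean of $\E_{f_\omega}[\hat w(x)]$ over uniform $\omega$. Averaging~\eqref{eq:two} gives
\begin{equation}\label{eq:assouad}
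\sup_{f\in\mathcal M_d}\mathcal S_f(\hat\Gamma)\ge\frac1{4m^2}\int_E(\bar w-\delta)\dd\mu .
\end{equation}

For $S_n(\varepsilon)$, set
\[
\theta=\max\{\varepsilon/\bar\varepsilon,n^{-1/d}\}\le1,\qquad k=\lceil(An/\theta^2)^{1/(d+2)}\rceil,\qquad m=\lceil\theta dk\rceil\le dk .
\]
Then $m^2k^d\ge An$. Also $\theta k\ge1$, so $m\le2\theta dk$. Let $\Lambda$ consist of the $m$ levels of largest $\mu$-measure, so that $\mu(E)\ge\theta$. The integral in~\eqref{eq:assouad} is at least $(1-\delta)\mu(E)-\varepsilon\ge\delta\theta$. Hence
\[
S_n(\varepsilon)\ge\frac c{\theta k^2}\ge c\,\theta^{-(d-2)/(d+2)}n^{-2/(d+2)}\ge c\,\psi_{n,d}(\varepsilon).
\]

If $\hat w$ does not depend on the labels, then $\bar w$ does not depend on $\Lambda$. Take $m=1$ and $k=\lceil(An)^{1/d}\rceil$. Since $\int(\bar w-\delta)\dd\mu\ge\delta$, one of the $dk$ levels makes the integral in~\eqref{eq:assouad} at least $\delta/(dk)$. This gives the bound $cn^{-1/d}$.
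\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $D=1/a>2$, $\mathbb T=\mathbb R/\mathbb Z$ and $\sigma=1$, and let $\mu$ be uniform on $\mathbb T^2$. Let $\F$ consist of the Borel functions $f:\mathbb T^2\to[0,1]$ such that
\[
f(x+(t,u))\ge f(x)-t\qquad\text{for all }x,\ t\ge0\text{ and }|u|\le t^{D-1}.
\]
This class is convex and translation invariant. Take $B_h^\pm(x)=x\pm\big([h,2h]\times[-h^{D-1},h^{D-1}]\big)$, which has measure $2h^D$. Then $f_h^--2h\le f\le f_h^++2h$. The function $f_h^+-f_h^-$ is thus at least $-4h$. Its integral is zero, so its $L_1$ norm is at most $8h$. Assumption~\ref{ass:bracket} holds, and Proposition~\ref{prop:upper} gives $R_n\le Cn^{-a}$ and $S_n(\varepsilon)=O(n^{-2a/(1+2a)})$.

For the lower bound, put $\gamma=1/(D-1)\in(0,1)$ and cut $\mathbb T$ into open arcs $I_1,\dots,I_k$ of length $1/k$. For $\omega\in\{0,1\}^k$, define
\[
\phi_\omega(y)={\rm dist}\Big(y,\ \mathbb T\setminus\bigcup_{l:\,\omega_l=1}I_l\Big)^\gamma,\qquad f_\omega(x_1,x_2)=\frac{1-\{x_1-\phi_\omega(x_2)\}}2,
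\]
where $\{\cdot\}$ is the fractional part. We have $|\phi_\omega(y+u)-\phi_\omega(y)|\le|u|^\gamma$. A shift by $(t,u)$ with $|u|\le t^{D-1}$ therefore increases $x_1-\phi_\omega(x_2)$ by an amount in $[0,2t]$, and so $f_\omega\in\F$.

On the strip $\mathbb T\times I_l$, the function $f_\omega$ depends only on $\omega_l$. For $v\in[0,1]$ one has $\int_0^1(\{x\}-\{x-v\})^2\dd x=v(1-v)$, and $\phi_\omega\le2^{-\gamma}$. Changing one coordinate of $\omega$ thus changes $f_\omega$ on one strip, by a squared $L_2$ distance of order $k^{-1-\gamma}$. Take $k=\lceil An^{1/(1+\gamma)}\rceil$ with $A$ large, and average~\eqref{eq:two} with $\hat w=1$ and $\delta=1/2$. We get $R_n\ge ck^{-\gamma}\ge cn^{-1/D}$.

The first assertion of Theorem~\ref{thm:homog} now gives $a^*=a$, and Theorem~\ref{thm:main} gives $b^*=2a/(1+2a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
Average the labels over the cells of a grid of side $h\asymp n^{-1/(d+2)}$. By the $L_1$ Poincar\'e inequality on each cell and the argument for~\eqref{eq:z}, the $L_1$ risk is at most $C(h+(nh^d)^{-1/2})\le Cn^{-1/(d+2)}$. Markov's inequality gives the bound on $Q_n(\varepsilon)$.

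Now let $\delta=(1-\varepsilon)/3$ and $k=\lceil An^{1/d}\rceil$, with $A$ large. Group the $k^d$ cells of side $1/k$ into $k^{d-1}$ rows of $k$ cells. Independently in each row, mark no cell with probability $1-\delta$, and otherwise mark one cell chosen uniformly. Let $f=1/2$ on the marked cells and $f=0$ elsewhere. Each marked cell contributes at most $dk^{1-d}$ to the total variation, so $f\in\mathcal V_d$.

Fix $x$ and condition on the rows not containing it. Let $f_0$ have no mark in the row of $x$, and let $f_1$ have the cell of $x$ marked. Both have conditional probability at least $\delta/k$. By~\eqref{eq:two}, the conditional risk at $x$ is at least $\frac\delta{8k}(\E_{f_0}[\hat w(x)]-\delta)$. Since $f_0$ has conditional probability $1-\delta$, the mean of $\E_{f_0}[\hat w(x)]$ over the other rows is at least $\bar w(x)-\delta$, where $\bar w(x)$ is the overall probability of accepting $x$. Integrating in $x$ gives $S_n(\varepsilon)\ge\frac\delta{8k}(1-\varepsilon-2\delta)=\delta^2/(8k)$.
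\end{proof}

\section{Technical tools}
\label{app:tools}

\begin{lemma}[Minimax theorem, \cite{Fan}]\label{lem:fan}
Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be a convex set. Let $\Phi:\mathcal K\times\mathcal P\to\mathbb R$ be convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal K}\sup_{\mathcal P}\Phi=\sup_{\mathcal P}\min_{\mathcal K}\Phi$.
\end{lemma}

\begin{lemma}\label{lem:bayes}
For every measurable set $A$,
\[
\inf_{\hat f}\sup_{f\in\F}\E_f\int_A(\hat f-f)^2\dd\mu\le\sup_\pi\int_Av_{\pi,n}\dd\mu,
\]
where $\pi$ ranges over the finitely supported priors.
\end{lemma}

\begin{proof}
The law $P_0$ of $\mathcal D_n$ for the zero regression function dominates its law for every $f\in\F$. Let $\mathcal K$ be the set of $[0,1]$-valued elements of $L_2(P_0\otimes\mu)$, viewed as estimators. It is convex and weakly compact. Let $\Phi(\hat f,\pi)$ be the $\pi$-average of $\E_f\int_A(\hat f-f)^2\dd\mu$. It is linear in $\pi$ and convex in $\hat f$. By dominated convergence it is norm continuous on $\mathcal K$, and hence weakly lower semicontinuous. Its minimum over $\hat f$ is attained by the posterior mean and equals $\int_Av_{\pi,n}\dd\mu$. Lemma~\ref{lem:fan} gives the result.
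\end{proof}

\end{document}
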